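# Fitting All Thresholds of a Decision Tree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the shape of a decision tree and the feature of each cut are given. We show that thresholds which classify all training examples correctly can be found in deterministic polynomial time whenever they exist. The size and depth of the tree, the number of features, and the domain size are all unrestricted. Earlier bounds were exponential in the size of the tree or in the number of features. The algorithm extends to noisy labels and yields a proper, distribution-free, polynomial-time learner under Massart noise.

We also settle the three complexity questions that Harviainen, Sommer, and Sorge posed about local search for decision trees. Threshold Adjustment is in XP for the number $t$ of errors plus the number $\ell$ of unmodified cuts. It is W[1]-hard for $d+\ell+t$, where $d$ is the number of features. Cut Exchange with $k$ operations is W[1]-hard for $d+k+t$.

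## 1 Introduction

A decision tree has a discrete part and a numerical part. The discrete part, which we call its *skeleton*, consists of the shape of the tree and the feature tested at each inner node, or *cut*. The numerical part consists of one threshold per cut. Standard heuristics choose both from the root downwards [2, 17], so each threshold is fixed before the cuts below it exist. It is therefore natural to keep the skeleton and revise the thresholds afterwards. The same task arises when a trained tree is transferred to new data [18].

Harviainen, Sommer, and Sorge [10] began the complexity analysis of such revisions. In their problem Threshold Adjustment, we may change the thresholds of $k$ of the $s$ cuts and must end with at most $t$ errors. The other $\ell=s-k$ cuts stay unmodified. In Cut Exchange, the features of the $k$ cuts may change as well. They proved that Threshold Adjustment is W[2]-hard for $k$ when $t=0$, and for $t$ when $\ell=0$ [10, Thms. 5.3 and 5.6]. These results leave the basic case $\ell=t=0$ unresolved:

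> *If we are handed the right skeleton, can we efficiently find thresholds that fit the data?*

For neural networks, the corresponding problem is NP-complete already with three nodes [1]. For trees, it is a subroutine of several exact learning algorithms, which solve it by nested binary search [7, 9, 12, 15]. The bounds in [10] are $s^{O(s)}$ and $(D+1)^{2d}$ times a polynomial, where $d$ is the number of features and $D$ is the domain size. Neither is polynomial, even for constant $D$. Our main result answers the question positively.

**Theorem 1.1.** *Given a skeleton with $s$ cuts and $n$ labeled examples of domain size $D$, we can find thresholds and leaf labels that make no errors, or decide that none exist, in deterministic time $s^5\, n\,(s+D)^{o(1)}$.*

Thus the difficulty of learning a small consistent tree lies entirely in choosing its skeleton. For local search, the theorem shows that the hardness at $t=0$ is caused by the limit on the number of changes. An error-free tree within $k$ adjustments is hard to find, but an error-free tree at any distance is easy to find. In the terminology of Marx and Schlotter [14], strict local search is hard here and permissive local search is polynomial.

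The algorithm only asks whether a leaf accepts a given set of examples, and other acceptance tests give further results. It solves Threshold Adjustment in $(s+1)^{\ell+t}\cdot|\mathcal I|^{O(1)}$ time, where $|\mathcal I|$ is the input size (Theorem 3.2). It also tolerates a constant rate of label noise. If labels are flipped with unknown, point-dependent probabilities of at most $\eta<1/2$, it learns a tree with the given skeleton and error at most $\eta+\varepsilon$ in polynomial time, under every distribution (Theorem 3.3).

We complement the algorithm with three hardness results. Table 1 gives an overview. The three entries marked open are the questions asked in [10, Fig. 2 and Sec. 7].

| Problem | Setting | Previously [10] | This paper |
|---|---|---|---|
| Threshold Adjustment | $\ell=t=0$ | $s^{O(s)}$ or $(D+1)^{2d}$ | polynomial (Thm. 1.1) |
| Threshold Adjustment | parameter $\ell+t$ | XP open, even with $D$ added | XP (Thm. 3.2) |
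| Threshold Adjustment | parameter $s+t$ | $s^{O(s+t)}$ | $2^{2s+t}$ (Thm. 3.2) |
| Threshold Adjustment | parameter $d+\ell+t$ | FPT open | W[1]-hard (Thm. 5.1) |
| Cut Exchange | parameter $d+k+t$ | FPT open | W[1]-hard (Thm. 5.2) |
| Thresholds of three trees | $\ell=t=0$ | not studied | NP-hard (Prop. 5.3) |

*Table 1: Overview of the results. Polynomial factors are omitted.*

The proof of Theorem 1.1 combines two search methods.

**(1)** At a single cut, binary search finds the largest set of examples that one subtree can handle. This idea is due to Ordyniak and Szeider [15]. It costs a factor $\log D$ per level of nesting. Even if we always search on the smaller subtree, the resulting bound $s^{O(\log\log D)}$ is superpolynomial.

**(2)** We show that about $b$ cuts can instead be searched simultaneously with $O(b^2\log D)$ trials. The reason is a centerpoint property of trees: one can choose a trial whose failure, wherever it occurs, rules out a $1/b$ fraction of the remaining candidates. Computing this trial takes time exponential in $b$.

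We divide an arbitrary tree into blocks in which fewer than $b$ cuts need method (2), while the possibly long paths between them use method (1). For $b$ slightly below $\log(s+D)$, the exponential cost is negligible. Each level of recursion then costs a factor $b^{4+o(1)}$ and shrinks the subtrees by a factor $b$, which gives a polynomial bound.

Discarding a fixed fraction of candidates is the principle of the halving algorithm [13] and of recent query-efficient algorithms for fixed points of contractions [3, 11]. For such fixed points, Feodorov and Haslebacher [8] applied a slow but query-efficient method to small groups of coordinates, using a decomposition theorem of Chen, Li, and Yannakakis [4]. Our algorithm follows the same general plan, with a centerpoint lemma and a decomposition that are specific to trees.

Section 2 fixes notation. Section 3 states the general algorithmic theorem and derives its consequences, and Section 4 proves it. Section 5 contains the hardness results. Statements marked with ★ are proved in the appendix.

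## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. Running times refer to a RAM on which feature values can be compared in constant time.

**Decision trees.** The training data is a collection $E$ of $n$ labeled examples in $\mathbb R^d$, possibly with repetitions. The labels are red and blue. The *domain size* $D$ is the largest number of distinct values in one feature.

A *skeleton* is a rooted tree in which each of the $s\ge1$ inner nodes $v$ has a left child, a right child, and a feature $\mathrm{feat}(v)\in[d]$. An *assignment* $\theta$ gives each cut a threshold. A cut $v$ sends an example $e$ to the left if $e[\mathrm{feat}(v)]\le\theta(v)$, and to the right otherwise. We write $E[\theta,v]$ for the examples that reach a node $v$.

A *decision tree* consists of a skeleton, an assignment, and a label for each of the $s+1$ leaves. A leaf that receives a set $S$ and has the best label for it makes
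$$\mathrm{err}(S)=\min_c\,|\{e\in S: e\text{ does not have label }c\}|$$
errors. Note that $S'\subseteq S$ implies $\mathrm{err}(S')\le\mathrm{err}(S)$.

The *canonical* thresholds of a cut are the values that its feature takes in $E$, together with one number below all of them. There are at most $D+1$ of these. Every threshold splits $E$ in the same way as some canonical threshold.

**Local search.** An instance of Threshold Adjustment consists of $E$, a decision tree, and integers $k\le s$ and $t$. We must change the thresholds of at most $k$ cuts so that the tree makes at most $t$ errors. In Cut Exchange, the chosen cuts may also receive new features. As in [10], relabeling leaves is free. Threshold Adjustment with $\ell=s-k=0$ is called Fixed Structure Fixed Feature Decision Tree in [10].

**Reasonability.** Following [10], a tree is *reasonable* if every leaf receives an example and carries a majority label. Our hardness results for the two local-search problems hold for reasonable input trees. The algorithms do not need this assumption.

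**Parameterized complexity.** For a parameter $p$, the classes FPT and XP correspond to running times $f(p)\cdot|\mathcal I|^{O(1)}$ and $|\mathcal I|^{f(p)}$. See [5] for W[1]-hardness and the Exponential Time Hypothesis (ETH).

In Multicolored Independent Set, we are given a graph whose vertices are divided into independent classes $V_i=\{v_i^1,\dots,v_i^p\}$ for $i\in[\kappa]$. We seek an independent set with one vertex from each class. This problem is W[1]-hard for $\kappa$, and under the ETH it has no $f(\kappa)\cdot|\mathcal I|^{o(\kappa)}$-time algorithm [5].

## 3 From Local Search to Leaf Tests

All our algorithms are instances of the following problem. We are given $E$, a skeleton, and a nonempty sorted list $\Theta_v$ of at most $\Delta$ *allowed* thresholds for each cut $v$. Assignments may use only allowed thresholds. A *cell* of a node $v$ is a set of the form $E[\theta,v]$.

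Each leaf $u$ has a deterministic *test* that accepts or rejects each cell of $u$. We distinguish two properties of assignments.

- An assignment $\theta$ is *accepted* if every leaf $u$ accepts $E[\theta,u]$.
- An assignment $\theta^*$ is *safe* if every leaf $u$ accepts all of its cells that are contained in $E[\theta^*,u]$.

The two notions coincide if the tests are *hereditary*, meaning that subsets of accepted sets are accepted. The distinction will matter for noisy labels.

**Theorem 3.1.** *There is a deterministic algorithm that either returns an accepted assignment or fails, and that does not fail if a safe assignment exists. It performs $s^5(s+\Delta)^{o(1)}$ leaf tests and uses $s^5n(s+\Delta)^{o(1)}$ additional time.*

We prove Theorem 3.1 in Section 4. Here we derive its consequences.

**Fitting without errors.** The main result needs only the simplest test.

*Proof of Theorem 1.1.* Allow the canonical thresholds, which can be computed in $O(sn\log(D+1))$ time. Let each leaf accept $S$ if $\mathrm{err}(S)=0$. This test is hereditary and takes $O(n)$ time. Now apply Theorem 3.1. ∎

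The proof works for any number of classes. With the test $\mathrm{err}(S)\le\tau$, we can similarly minimize the largest number of errors in a leaf. For regression trees, we can minimize the largest absolute residual by testing the range of the target values in $S$.

**The parameters $\ell+t$ and $s+t$.** To handle errors and unmodified cuts, we guess where they are, as in [10, Thm. 4.4].

**Theorem 3.2.** *Threshold Adjustment can be solved in time*
$$\binom{s}{\ell}\binom{s+t}{t}\cdot s^5n(s+D)^{o(1)}.$$
*The product of the binomial coefficients is at most $(s+1)^{\ell+t}$ and at most $2^{2s+t}$.*

*Proof.* Try every set of $\ell$ cuts and every way to write $t=\sum_u t_u$ as a sum of nonnegative integers indexed by the $s+1$ leaves. At the chosen cuts, allow only the input threshold. At all other cuts, allow the canonical thresholds. Let leaf $u$ accept $S$ if $\mathrm{err}(S)\le t_u$.

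The instance has a solution exactly when one of these choices admits an accepted assignment. The tests are hereditary, so Theorem 3.1 decides this for each choice. ∎

**Noisy labels.** A distribution of labeled points $(x,y)$ has *Massart noise* $\eta<1/2$ with respect to a tree $T^*$ if $\Pr[y\ne T^*(x)\mid x]\le\eta$ for all $x$. The distribution of $x$ is arbitrary. Diakonikolas, Gouleakis, and Tzamos [6] showed that halfspaces can be learned to error $\eta+\varepsilon$ in this model. We obtain the same guarantee for every given skeleton.

**Theorem 3.3 (★).** *Let $\varepsilon,\delta\in(0,1/2)$. Suppose that we are given the skeleton of $T^*$ and*
$$n=\Theta\big(\varepsilon^{-2}s\,(s\log(s/\varepsilon)+\log(1/\delta))\big)$$
*independent samples with Massart noise $\eta$ with respect to $T^*$. In polynomial time, and without knowing $\eta$, we can compute a tree $T$ with the same skeleton such that $\Pr[T(x)\ne y]\le\eta+\varepsilon$ holds with probability at least $1-\delta$.*

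If every label is flipped with probability exactly $\eta$, this error is within $\varepsilon$ of that of the best possible classifier.

**Small obstructions.** If a skeleton cannot fit the data, then a few examples already show this, regardless of $n$, $d$, and $D$.

**Proposition 3.4 (★).** *If a skeleton with $s$ cuts cannot fit $E$ without errors, then the same holds for some subset of at most $2s+2$ examples. Such a subset can be found in polynomial time.*

## 4 A Polynomial-Time Algorithm for Leaf Tests

We now prove Theorem 3.1. Put
$$N=\max\{s+1,\Delta\},\qquad L=\lceil\log_2(N+1)\rceil,\qquad b=\max\left\{2,\left\lceil \frac{L}{(\log_2L)^2}\right\rceil\right\}.$$
These numbers stay fixed throughout the recursion.

**Blocks.** Let $m(v)$ be the number of leaves in the subtree of $v$. The *block* $\mathcal B(v)$ of a cut $v$ consists of the cuts $u$ in this subtree with $m(u)>m(v)/b$. It is connected and contains $v$. An *exit* is a node outside the block whose parent is in the block.

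A node of the block is a *fork* if both its children are in the block, a *link* if exactly one is, and a *tip* if neither is. For every link or tip $u$, fix one child that is an exit and call it the *side child* of $u$.

Let $a$ be the number of tips. Their subtrees are disjoint, and each has more than $m(v)/b$ leaves. Hence $a<b$, and there are $a-1$ forks. The number of links can be much larger.

A *candidate* is a vector $y$ that gives an allowed threshold $y_p$ to each fork $p$. If there are no forks, the empty vector is the only candidate. For candidates $x,y$ and a node $u\in\mathcal B(v)$, write $x\preceq_u y$ if every fork $p$ that is a proper ancestor of $u$ satisfies
$$x_p\le y_p\ \text{ if $u$ is in the left subtree of $p$},\qquad x_p\ge y_p\ \text{ if $u$ is in the right subtree of $p$}.$$
In words, any example that $x$ sends towards $u$ at a fork is also sent towards $u$ by $y$.

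**Centers.** The following lemma provides the trials for the simultaneous search.

**Lemma 4.1.** *For every nonempty set $C$ of candidates, there is a candidate $x$ such that every $u\in\mathcal B(v)$ satisfies*
$$|\{y\in C:x\preceq_u y\}|\ge |C|/a.$$

*Proof.* Let $a(u)\ge1$ be the number of tips in the subtree of $u$, and let $C_u=\{y\in C:x\preceq_u y\}$. The set $C_u$ depends only on the entries of $x$ at proper ancestors of $u$. We choose the entries from the top down and maintain
$$|C_u|\ge |C|\cdot a(u)/a.$$
This holds for $u=v$. Passing from a link to its child in the block changes neither side.

Let $u$ be a fork with left child $u_1$ and right child $u_2$. Choose $x_u$ as the smallest $z\in\Theta_u$ such that at least an $a(u_2)/a(u)$ fraction of the vectors $y\in C_u$ satisfy $y_u\le z$. These vectors form $C_{u_2}$.

By minimality, less than an $a(u_2)/a(u)$ fraction satisfy $y_u<x_u$. The other vectors form $C_{u_1}$, which therefore contains at least an $a(u_1)/a(u)$ fraction of $C_u$. So the invariant holds for both children. ∎

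We call the vector constructed in this proof the *center* of $C$. It need not belong to $C$.

**The algorithm.** The procedure Fit takes a node $v$ and a cell $S$ of $v$. It either fails or returns thresholds for the subtree of $v$. We call it on the root with $S=E$.

```
Fit(v, S):
  if v is a leaf: succeed if the test of v accepts S, and fail otherwise
  C := the set of all candidates of the block B(v)
  while C is not empty:
      x := the center of C
      run Probe(v, S, x)
      if it succeeds: return its thresholds
      if it fails at u: delete from C all y with x ⪯_u y
  fail

Probe(v, S, x):
  S_v := S
  for each u in B(v), parents before children:
      if u is a fork: θ(u) := x_u
      else:
          w := the side child of u
          list Θ_u as z_1, ..., z_q, increasing if w is the left child
                                     and decreasing otherwise
          lo := 0;  hi := q + 1
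          while hi − lo > 1:
              j := ⌊(lo + hi)/2⌋
              S' := the part of S_u that threshold z_j sends to w
              if Fit(w, S') succeeds: lo := j, and keep its thresholds
              else: hi := j
          if lo = 0: fail at u
          θ(u) := z_lo
      split S_u by θ(u) into the sets of the two children of u
      if u is a tip:
          w' := the child of u other than its side child
          if Fit(w', S_w') succeeds: keep its thresholds
          else: fail at u
  return θ on B(v) and the last thresholds kept for each exit
```

Every set passed to Fit is a cell of the respective node. If a probe succeeds, then the thresholds kept for each exit were computed for exactly the set that this exit finally receives. By induction, the thresholds returned by $\mathrm{Fit}(v,S)$ therefore distribute $S$ so that all leaves below $v$ accept. In particular, an assignment returned at the root is accepted.

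**Correctness.** We first bound the number of probes and then show that a safe assignment is never ruled out.

**Lemma 4.2.** *A call of Fit performs at most $r=b^2L$ probes, not counting those of recursive calls. It calls Fit at most $R=b^2L^2$ times on each exit.*

*Proof.* Initially $|C|\le\Delta^{a-1}$. By Lemma 4.1, each failed probe deletes at least a $1/a$ fraction of $C$. Since $r/a>bL>(a-1)\ln\Delta$, after $r$ failed probes we would have
$$|C|\le\Delta^{a-1}e^{-r/a}<1.$$
Each binary search starts with $\mathrm{hi}-\mathrm{lo}\le\Delta+1\le2^L$ and thus has at most $L$ steps. So one probe calls Fit at most $L$ times on each exit. ∎

**Lemma 4.3.** *Let $\theta^*$ be safe, and let $S\subseteq E[\theta^*,v]$ be a cell of $v$. Then $\mathrm{Fit}(v,S)$ succeeds.*

*Proof.* We use induction on $m(v)$. If $v$ is a leaf, the claim is the definition of safety. So let $v$ be a cut. During a probe, call a node $u$ *covered* if $S_u\subseteq E[\theta^*,u]$.

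We claim that the probe does not fail at a covered link or tip $u$, and that the child of $u$ other than its side child is covered as well.

Let $w$ be the side child and let $\theta^*(u)=z_i$. For every $j\le i$, the part of $S_u$ that $z_j$ sends to $w$ is contained in $E[\theta^*,w]$. By induction, the recursive call succeeds for every such $j$. Hence $\mathrm{hi}>i$ throughout the binary search, which ends with
$$\mathrm{lo}=\mathrm{hi}-1\ge i\ge1.$$
This argument assumes nothing about the outcomes for $j>i$.

The threshold $z_{\mathrm{lo}}$ thus sends to $w$ every example that $z_i$ sends there. Consequently, the other child is covered. If $u$ is a tip, the call on that child succeeds by induction. This proves the claim.

Now let $y^*$ be the restriction of $\theta^*$ to the forks. Suppose that $y^*$ is deleted from $C$. Then some probe with vector $x$ fails at a node $u$ with $x\preceq_u y^*$.

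Follow the path from $v$ to $u$. The node $v$ is covered. After a covered fork, the next node is covered because $x\preceq_u y^*$. After a covered link, the next node is covered by the claim. Hence $u$ is covered. But probes fail only at links and tips, so this contradicts the claim.

Therefore $C$ never becomes empty. The loop ends by Lemma 4.2, so it ends with a successful probe. ∎

**Running time.** The set $C$ can have superpolynomial size, so we store only the pairs $(x,u)$ of the failed probes.

**Lemma 4.4.** *From this list, the center of $C$ can be computed in $N^{o(1)}$ time.*

*Proof.* We follow the proof of Lemma 4.1 and find each entry $x_u$ by binary search over $\Theta_u$. This requires $O(bL)$ counts of sets of the form $\{y\in C_u:y_u\le z\}$.

Whether $y$ lies in such a set depends only on how each entry $y_p$ compares with at most $r$ known values. These are the values from the at most $r-1$ earlier probes and at most one value from the current computation. They divide $\Theta_p$ into at most $2r+1$ intervals on which all comparisons are constant.

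Enumerate the at most $(2r+1)^b$ products of these intervals. Test one vector from each product, and add up the sizes of the products that pass. All numbers have $O(bL)$ bits. Since $r=L^{O(1)}$, the total time is
$$(2r+1)^b\cdot L^{O(1)}=2^{O(b\log L)}=2^{O(L/\log L)}=N^{o(1)}.\qquad∎$$

*Proof of Theorem 3.1.* We have seen that a returned assignment is accepted. If a safe assignment exists, the call at the root succeeds by Lemma 4.3. It remains to bound the running time.

Give the root level $0$. If a cut has level $g$, give the exits of its block level $g+1$. These are the only nodes on which Fit is called, and the blocks of the cuts among them partition all cuts.

A cut $v$ of level $g$ satisfies $m(v)\le(s+1)/b^g$, so $g\le\log_b(s+1)$. By Lemma 4.2, the number of calls on $v$ is at most
$$R^g\le(s+1)^{\log R/\log b}=(s+1)^{2+2\log L/\log b}.$$
Our choice of $b$ gives $\log L/\log b=1+o(1)$ as $N\to\infty$. Since $s+1\le N$, there are at most $(s+1)^4N^{o(1)}$ calls on $v$.

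In one call, each cut of the block splits at most $2R$ sets, at a cost of $O(n)$ each. Each exit that is a leaf is tested at most $R$ times. The call also computes at most $r$ centers. Thresholds of subtrees are passed by pointers.

We have $r\le R=N^{o(1)}$. Using Lemma 4.4 and summing over the $2s+1$ nodes, we obtain $s^5N^{o(1)}$ tests and $s^5nN^{o(1)}$ additional time. ∎

## 5 Complementing Hardness Results

We now show that three natural extensions of our algorithms are unlikely to exist.

**The parameter $d+\ell+t$.** The exponent in Theorem 3.2 grows linearly with $t$. This is unavoidable under the ETH, even if the number of features is also a parameter.

**Theorem 5.1 (★).** *Threshold Adjustment is W[1]-hard for $d+t$ even if $\ell=0$. Under the ETH, this case has no $f(d+t)\cdot|\mathcal I|^{o(d+t)}$-time algorithm.*

By Theorem 3.2, a reduction must encode its choices in the locations of the errors. We use a long path with one phase per color class and one round per vertex. In each round, two cuts can remove examples that represent edges, but only if an error is spent in that round. A late round lets one of the two cuts remove more, and an early round favors the other. Together they remove all edges at the class except those at the vertex of that round.

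**The parameter $d+k+t$.** Cut Exchange is FPT for $d+s+t$ [10, Thm. 4.5]. The tree size in this result cannot be replaced by the number of operations.

**Theorem 5.2 (★).** *Cut Exchange is W[1]-hard for $d+k$ even if $t=0$. Under the ETH, this case has no $f(d+k)\cdot|\mathcal I|^{o(d+k)}$-time algorithm.*

Here the locations of two exchanged cuts per color class encode the chosen vertex. The unchanged subtrees next to these cuts limit their thresholds.

**Ensembles.** Theorem 1.1 does not extend to majority votes. The proof adapts the coloring reduction that Pitt and Valiant [16] used for DNF formulas with few terms.

**Proposition 5.3.** *Given $E$ and three skeletons, it is NP-hard to decide whether thresholds and leaf labels exist for which the majority vote makes no errors. This holds even if $D=2$.*

*Proof.* We reduce from 3-Coloring. Create one feature per vertex. For each vertex $i$, add the unit vector $e_i$ as a red example. For each edge $ij$, add $e_i+e_j$ as a blue example. Each skeleton is a path with one cut per feature, in which every right child is a leaf.

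Given a proper coloring, tree $c$ uses threshold $0$ for the vertices of color $c$ and threshold $1$ for the others. All right leaves are blue and the remaining leaf is red. Every vertex gets one blue vote and every edge gets two.

Conversely, consider an ensemble without errors. A cut sends $e_i+e_j$ to the right exactly when it would send $e_i$ or $e_j$ to the right. In each tree, $e_i+e_j$ therefore shares its leaf with $e_i$ or $e_j$.

At most one tree votes blue on $e_i$. Color $i$ by that tree, or arbitrarily if there is none. Every edge gets blue votes from two trees, and each of them votes blue on an endpoint. So the endpoints have different colors. ∎

## 6 Outlook

Once a suitable skeleton is known, all thresholds of a decision tree can be fitted together in polynomial time, also under Massart noise. Limiting the number of changes, minimizing the number of arbitrary errors, and voting over several trees each make the problem hard again.

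We have not implemented the algorithm, and its dependence on $s$ is too large to suggest immediate practical use. Can the running time be reduced to $(sn)^{1+o(1)}$? It would also be interesting to know whether the error $\eta+\varepsilon$ in Theorem 3.3 can be reached efficiently with a number of samples nearly linear in $s$. Finally, exact solvers could search over skeletons alone and use the obstructions of Proposition 3.4 to reject many skeletons on small subsets of the data.

## Appendix

## A Additional Material for Section 3

### A.1 Proof of Theorem 3.3

Let $E$ be the sample, allow the canonical thresholds, and put
$$\Lambda=\left\lceil\ln\frac{2(s+1)(n+1)^s}{\delta}\right\rceil.$$
For a number $\rho$, let each leaf accept $S$ if
$$\mathrm{err}(S)\le\rho|S|+\sqrt{\Lambda|S|}.$$
Run the algorithm of Theorem 3.1 for $\rho=0,\frac1n,\frac2n,\dots,1$. Return the first assignment found, with majority labels at the leaves. The run with $\rho=1$ always succeeds, and the total time is polynomial.

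**A safe assignment exists.** Condition on the unlabeled sample points. This fixes the canonical thresholds and all cells. Let $\theta^*$ be a canonical assignment that routes the sample as $T^*$ does.

Consider a leaf $u$ and a nonempty cell $S\subseteq E[\theta^*,u]$ of $u$. The labels in $S$ are independent. Each differs from the label of $u$ in $T^*$ with probability at most $\eta$. By Hoeffding's inequality,
$$\Pr\big[\mathrm{err}(S)>\eta|S|+\sqrt{\Lambda|S|}\big]\le e^{-2\Lambda}.$$
There are at most $(s+1)(n+1)^s$ pairs $(u,S)$, and empty cells are always accepted. So with probability at least $1-\delta/2$, the assignment $\theta^*$ is safe for every $\rho\ge\eta$.

**Training error.** In that event, we stop at some $\rho\le\eta+1/n$. The sets at the leaves partition $E$. By the Cauchy–Schwarz inequality, the returned tree makes at most
$$\rho n+\sqrt{\Lambda(s+1)n}$$
errors on the sample.

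**True error.** We use the Vapnik–Chervonenkis inequality [19]. Suppose that a class of classifiers induces at most $\Gamma$ labelings on any $2n$ points. Then, with probability at least $1-\delta/2$, the training and true error rates of all its members differ by $O(\sqrt{\log(\Gamma/\delta)/n})$.

For trees with the given skeleton, we may take $\Gamma=2^{s+1}(2n+1)^s$. With probability at least $1-\delta$, the true error is therefore at most
$$\eta+O\left(\sqrt{\frac{s\,(s\log n+\log(1/\delta))}{n}}\right).$$
This is at most $\eta+\varepsilon$ if the constant in the sample size is large enough. ∎

### A.2 Proof of Proposition 3.4

We show by induction that, if a skeleton with $m$ leaves cannot fit a set $S$, then it cannot fit some subset of size at most $2m$. For a single leaf, take two examples with different labels.

Otherwise, consider the canonical thresholds of the root with respect to $S$. Let $z$ be the largest one for which the left subtree can fit the examples sent to it. It exists because the smallest threshold sends nothing to the left.

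The right subtree cannot fit the examples with value above $z$. In particular, there are such examples. Let $z'$ be their smallest value. By the choice of $z$, the left subtree cannot fit the examples with value at most $z'$.

Induction gives a set $W_1$ with values at most $z'$ that the left subtree cannot fit, and a set $W_2$ with values at least $z'$ that the right subtree cannot fit. Their total size is at most $2m$. A root threshold of at least $z'$ sends all of $W_1$ to the left. Any smaller threshold sends all of $W_2$ to the right. Hence $W_1\cup W_2$ cannot be fitted.

To find such a subset, go through the examples and discard each one if the remaining set still cannot be fitted. This takes $n$ applications of Theorem 1.1. The result is inclusion-minimal, so it has at most $2(s+1)$ examples. ∎

## B Additional Material for Section 5

Both reductions start from Multicolored Independent Set and use the same encoding of edges. There are features $X_i$ and $Y_i$ for each class $V_i$, with default value $p+1$. A feature that is not mentioned for an example has its default value. The *position* of an edge is given by
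$$X_i=a+1,\qquad Y_i=p+2-a\qquad\text{for each of its two endpoints }v_i^a.$$
For $a,j\in[p]$, these values satisfy
$$X_i\le j\ \text{ or }\ Y_i\le p+1-j\quad\Longleftrightarrow\quad a\ne j.\tag{1}$$

A *path* of cuts is a sequence in which each cut has the next one as its right child. Unless specified otherwise, all other children are leaves. Both input trees are built around a path called the *spine*. A spine cut *removes* the examples that it sends to the left.

### B.1 Proof of Theorem 5.1

**Construction.** Set $t=\kappa$ and $\ell=0$. Besides $X_i$ and $Y_i$, there are features $Z_i$ for $i\in[\kappa]$, also with default value $p+1$, and one feature $H$. Thus $d=3\kappa+1$.

*Gadgets.* An example is *regular* if it is red and its $H$-value is odd, or blue and its $H$-value is even. A *pile of height $c$* contains $t+1$ regular examples for each $H$-value in $[c]$. All examples of a pile agree in the other features. A *marker* consists of $t+1$ identical red examples with $H=0$.

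A *bin of capacity $c$* is the path with cuts $H\le1,\dots,H\le c-1$. For $c=1$ it is a leaf. Bins have two properties.

- With its initial thresholds and leaf labels red, blue, red, and so on, a bin correctly classifies all markers and all regular examples with $1\le H\le c$.
- With any thresholds, its leaves correspond to at most $c$ intervals, so two consecutive values in $[c+1]$ share a leaf. The bin thus makes an error if it receives regular examples with all $H$-values in $[c+1]$. It makes more than $t$ errors if it receives a pile of height greater than $c$.

*The input tree.* The spine has $\kappa$ consecutive phases. Phase $i$ consists of the cuts
$$U_1,A_1,B_1,\ \dots,\ U_p,A_p,B_p,$$
where we omit the index $i$. The left subtree of each of them is a bin.

| Cut | Feature | Initial threshold | Capacity of its bin |
|---|---|---|---|
| $U_j$ | $Z_i$ | $j-1$ | $p+j$ |
| $A_j$ | $X_i$ | $j-p$ | $p+1-j$ |
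| $B_j$ | $Y_i$ | $j-p$ | $p+1-j$ |

The right subtree of the last spine cut is the *final subtree*. It is the path with cuts $H\le0,\dots,H\le2p$.

*The examples.* For each $i\in[\kappa]$, add the following.

- *Clock $z$*, for $z\in[0,p]$: a pile of height $p+z$ and one further regular example with $H=p+z+1$, all with $Z_i=z$.
- *$X$-lock $(z,x)$*, for $z,x\in[p]$: a pile with $Z_i=z$ and $X_i=x$. Its height is $p+2-z$ if $x<z$, and $p+1$ otherwise.
- *$Y$-lock $(z,y)$*, for $z\in[p+1]$ and $y\in[p]$: a pile with $Z_i=z$ and $Y_i=y$ of height $\max\{p+2-z,\,y\}$.
- *Padding*, for $j\in[p]$: two piles of height $p+1-j$, one with $X_i=j-p$ and one with $Y_i=j-p$.
- A *start marker* with $X_i=1$.

Add a marker at the position of every edge. Finally, add the *wall*, which consists of a pile of height $2p+1$ and $t+1$ blue examples with $H=0$. It has default values in all other features.

*Reasonability.* In the input tree, the bin of $U_j$ receives clock $j-1$. The bins of $A_j$ and $B_j$ receive the padding for $j$. The final subtree receives the wall. So no leaf is empty, and we give each leaf a majority label.

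**Correctness.** $(\Rightarrow)$ Let $\{v_i^{a_i}:i\in[\kappa]\}$ be independent. In phase $i$, put $j=a_i$ and give $U_j,A_j,B_j$ the thresholds $j$, $j$, and $p+1-j$. Keep all other thresholds. Label the leaves of the bins as described above, and the leaves of the final subtree by the parity of $H$.

Locks have height at most $p+1$, so they cause no errors in the bin of any $U$-cut. For $j'\neq j$, the cut $U_{j'}$ removes no clock with index above $j'-1$, so its bin makes no errors. The bin of $U_j$ makes exactly one error, namely on the additional example of clock $j$.

The unchanged $A$- and $B$-cuts remove at most their own padding. The cuts $A_j$ and $B_j$ remove only markers, padding with index at least $j$, and locks. These locks have $z>j$, because $U_j$ has removed the others. They also have $x\le j$ or $y\le p+1-j$, respectively. All these piles have height at most $p+1-j$, so these bins make no errors.

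All start markers are removed. Every edge has an unselected endpoint, so its marker is removed by (1). The final subtree thus receives only regular examples with $H\in[0,2p+1]$ and classifies them correctly. In total, there are $\kappa=t$ errors.

$(\Leftarrow)$ Consider thresholds $\theta$ and leaf labels with at most $t$ errors.

*Step 1: The wall.* Every spine threshold is below $p+1$. Otherwise the wall would enter a bin, and all capacities are at most $2p$. So no spine cut removes an example that has the default value in its feature.

The wall reaches the final subtree, where its blue examples with $H=0$ cannot be separated from a marker. Hence every marker is removed by a spine cut.

*Step 2: Paid rounds.* Fix a phase $i$. We claim that $\theta(U_j)<j+1$ for all $j$. For $j=p$, this follows from Step 1. If $j<p$ were the first violation, then clock $j+1$ would enter the bin of $U_j$. Its pile has height $p+j+1$, which is too large.

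Thus $U_j$ removes no example with $Z_i\ge j+1$. Call round $j$ *paid* if $\theta(U_j)\ge j$. In this case, clock $j$ enters the bin of $U_j$ and causes at least one error there.

*Step 3: The locks.* Let $x\in[p]$, and suppose that $A_j$ is the first $A$-cut of the phase with threshold at least $x$. We claim that round $j$ is paid and $x\le j$.

If the round were unpaid, then the $X$-lock $(j,x)$ would enter the bin of $A_j$. Its height is at least $p+2-j$, which exceeds the capacity. If $x>j$, then the $X$-lock $(x,x)$ would enter this bin by Step 2. Its height $p+1$ also exceeds the capacity.

Similarly, let $y\in[p]$, and suppose that $B_j$ is the first $B$-cut of the phase with threshold at least $y$. Round $j$ is paid, since otherwise the $Y$-lock $(j,y)$ would enter the bin of $B_j$. The $Y$-lock $(p+1,y)$ does enter this bin and has height $y$. Hence $y\le p+1-j$.

*Step 4: The independent set.* The start marker of each phase is removed. By Step 3, each phase therefore has a paid round. Since $t=\kappa$, phase $i$ has exactly one paid round $a_i$.

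By Steps 1 and 3, all thresholds on $X_i$ are below $a_i+1$, and all thresholds on $Y_i$ are below $p+2-a_i$. The marker of an edge between two of the vertices $v_i^{a_i}$ would thus not be removed, contrary to Step 1. So these vertices form an independent set.

**Lower bound.** The construction takes polynomial time and has $d+t=4\kappa+1$. Both claims follow. ∎

### B.2 Proof of Theorem 5.2

**Construction.** Set $k=2\kappa$, $t=0$, and $q=2\kappa p+1$. Besides $X_i$ and $Y_i$, there are a feature $H$ with default value $0$ and a feature $Z$ with default value $q+1$. Thus $d=2\kappa+2$.

*Gadgets.* A *token of type $g$* consists of a red example with $H=2g-1$ and a blue example with $H=2g$ that agree in all other features. Choose distinct types $\alpha(i,x),\beta(i,y)\in[2\kappa p]$ for $i\in[\kappa]$ and $x,y\in[p]$.

For a set $K$ of types, the *sorter* for $K$ is the path with cuts $H\le h$ for $h\in\{2g-2,\,2g-1:g\in K\}$, in increasing order. The sorter for $\emptyset$ is a leaf. Each leaf of the sorter corresponds to exactly one value in
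$$W(K)=\{0\}\cup\{2g-1,\,2g:g\in K\}.$$
The two examples of a token whose type is not in $K$ end in the same leaf.

*The input tree.* The spine contains $A_{i,j}$ followed by $B_{i,j}$ for all $(i,j)\in[\kappa]\times[p]$ in lexicographic order, and then one last cut. The $r$-th spine cut is $Z\le r$. The left subtrees are sorters for the following sets:

- $\{\alpha(i,x):x\le j\}$ at $A_{i,j}$,
- $\{\beta(i,y):y\le p+1-j\}$ at $B_{i,j}$,
- $\emptyset$ at the last cut.

The right subtree of the last cut is the *final sorter*, which is the sorter for all types.

*The examples.* Add the following.

- A blue example $w$ with default values everywhere.
- For each feature $F$ among the $X_i$ and $Y_i$, a red example $e_F$ with $F=1$.
- A red example at the position of every edge.
- For all $i$ and $x$, a token of type $\alpha(i,x)$ with $X_i=x$. If $x=1$, it also has $Y_i=1$.
- For all $i$ and $y$, a token of type $\beta(i,y)$ with $Y_i=y$.
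- For the $r$-th spine cut, whose sorter has set $K$, a red *padding* example with $Z=r$ and $H=h$ for every $h\in W(K)$.

*Reasonability.* The padding fills every leaf of the sorters to the left of the spine. The tokens and $w$ fill every leaf of the final sorter. We give each leaf a majority label.

**Correctness.** $(\Rightarrow)$ Let $\{v_i^{a_i}:i\in[\kappa]\}$ be independent. Replace $A_{i,a_i}$ by $X_i\le a_i$, and replace $B_{i,a_i}$ by $Y_i\le p+1-a_i$.

The unchanged spine cuts remove all padding and nothing else. We label the leaves of their sorters red.

The token of type $\alpha(i,1)$ is removed at $A_{i,a_i}$, before it reaches $B_{i,a_i}$. So the sorter of each changed cut receives only tokens of its own types and red examples with $H=0$. It can be labeled without errors.

All examples $e_F$ are removed, and so are all edge examples by (1). The final sorter receives only $w$ and tokens, so it can also be labeled without errors.

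$(\Leftarrow)$ Consider a solution.

*Step 1: The changed cuts.* The examples $w$ and $e_F$ differ only in $F$. Hence the path of $w$ contains a cut on $F$ with threshold in $[1,p+1)$. The input tree has no cut on any such $F$. These $2\kappa$ *new* cuts therefore use the entire budget, and all other cuts are unchanged.

The example $w$ goes right at every new cut and at every cut on $Z$. At a cut on $H$, it goes left into a leaf. Thus all new cuts lie on the rightmost path of the tree, and only new cuts and cuts on $Z$ precede them.

The left subtree of each new cut is an unchanged sorter. If the cut lies in the final sorter, this is the sorter for $\emptyset$. A token follows $w$ through the new cuts until one of them sends it left. If that happens, its type must belong to the sorter that it enters.

*Step 2: Their locations.* Fix $i$. The token of type $\beta(i,1)$ goes left at the cut on $Y_i$. So this cut replaces some $B_{i,j}$.

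The token of type $\alpha(i,1)$ goes left at the earlier of the cuts on $X_i$ and $Y_i$. This earlier cut must replace some $A_{i,a_i}$. It is therefore the cut on $X_i$, and $a_i\le j$.

*Step 3: The independent set.* No token of type $\alpha(i,x)$ with $x>a_i$ may go left at the cut on $X_i$. Together with Step 1, this shows that its threshold is below $a_i+1$.

Likewise, no token of type $\beta(i,y)$ with $y>p+1-j$ may go left at the cut on $Y_i$. Its threshold is therefore below $p+2-j\le p+2-a_i$.

The example of an edge between two of the vertices $v_i^{a_i}$ would go right at all new cuts. It agrees with $w$ in $Z$ and $H$, so it would share a leaf with $w$ and cause an error. Hence these vertices form an independent set.

**Lower bound.** The construction takes polynomial time and has $d+k=4\kappa+2$. Both claims follow. ∎
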